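# Converting Inequalities to Equations Without Loss of Robust Feasibility: One, Two, Four, or Eight Equality Constraints, or Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** To verify feasibility in global minimization, inequality constraints are often converted to equations, either by slack variables or by approximate active index sets. We ask whether this step can turn a verifiable system into an unverifiable one. We consider continuous data on a box and verification from finitely many strict bounds on function values, which is possible exactly when feasibility survives small uniform perturbations. A conversion may pass to a subbox, omit inequalities that hold strictly there, and insert the remaining constraint values into any continuous formula, with auxiliary variables in a box, whose vanishing implies feasibility. For $n$ variables, $q\ge1$ equations, and at least one inequality, we prove that every verifiable system has a verifiable conversion if and only if $q\in\{1,2,4,8\}$ or $n\le 2q-3$. In these cases, one slack variable for the maximum of the inequality functions preserves the distance to infeasibility exactly. We also classify the cases in which any prescribed number of squared slack variables is lossless, and we identify, on every box, a conversion that is verifiable whenever any conversion is. Explicit examples show that neither slack variables nor approximate active index sets dominate the other approach.

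**Keywords:** feasibility verification • slack variables • active index sets • deterministic upper bounds • robust zeros • Hopf invariant

## 1. Introduction

This article concerns the verification of feasibility for problems

$$
P(B):\quad v^*:=\min_{x\in B} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad h_j(x)=0,\ j\in J.
$$

Here $B\subset\mathbb R^n$ is a box with nonempty interior, all functions are continuous, and $p:=|I|$ and $q:=|J|$ are positive. After scaling, we assume $g_i\ge-1$ on $B$. We impose no constraint qualification.

A spatial branch-and-bound (SBB) method obtains a valid upper bound for $v^*$ once it has proved that some region contains a feasible point. Convergent procedures of this kind were given under constraint qualifications by Kirst et al. (2015) for inequalities and by Füllner et al. (2021) for equations; see also Kirst and Füllner (2025). For mixed systems, Füllner et al. (2024) first remove the inequalities and then call a verification method for equations on a box. They compare two ways of doing so. The first replaces $g_i(x)\le0$ by $g_i(x)+y_i^2=0$. The second omits the inequalities known to hold strictly on the current box and imposes the others, which form the *approximate active index set*, as equations.

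Their analysis assumes the linear independence constraint qualification (LICQ), and their objections to slack variables concern computational effort. Other work on squared slacks addresses critical points, optimality conditions, and local solvers (Jongen and Stein 2003, Armand and Orban 2012, Ding and Wright 2023). We ask a question that precedes the choice of a solver: *if the feasibility of the original system can be verified, is this still true after the inequalities have been removed?*

The closest earlier work is the theory of robust satisfiability. Franek et al. (2016) relate verification by interval evaluations to the persistence of solutions under perturbation. They also show that fixing variables in an underdetermined system can destroy this persistence. Lipparini and Ratschan (2023) study the systems for which it does not. Franek and Krčál (2015) characterize robust solvability, also with inequalities, by an extension problem for maps into a sphere. Their criterion is our starting point, and the range $n\le2q-3$ already plays a central role there and in Franek and Krčál (2017). It is also classical in nonlinear analysis that adjoining a variable and a trivial equation suspends the relevant homotopy class, and may thereby annihilate it (Nirenberg 1974).

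To our knowledge, these works do not determine when slack variables preserve robust feasibility, or whether another conversion can do better. We settle both questions for the conversions of Definition 2. The facts about homotopy groups of spheres that we use are classical and are listed in Section 3.2.

### 1.1. Contribution

We call a system robustly feasible if it stays feasible under all sufficiently small continuous perturbations of its constraint functions. Our results are the following.

1. Every robustly feasible system of size $(n,p,q)$ has a robustly feasible conversion on some subbox if and only if $q\in\{1,2,4,8\}$ or $n\le2q-3$ (Theorem 3). In all other cases, a single smooth system defeats all conversions on all subboxes.

2. The use of $r\ge1$ squared slack variables preserves the distance to infeasibility of every system exactly in the following cases (Theorem 1). Outside them, a positive distance can drop to zero.

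| Number of equations | $r=1$ | $r\ge2$ |
|---|---|---|
| $q=1,2$ | all $n$ | all $n$ |
| $q=4,8$ | all $n$ | $n\le 2q-1$ |
| all other $q$ | $n\le2q-3$ | $n\le2q-3$ |

3. On every box and in all dimensions, one conversion is robustly feasible whenever any conversion is. It omits the inequalities that hold strictly on the box and uses one slack variable for the maximum of the remaining ones, if there are any (Theorem 2 and Corollary 1).

4. For three explicit equations of degree at most three in four variables, approximate active index sets preserve robust feasibility, whereas every conversion that retains an inequality destroys it. A perturbation of this example shows that, even under LICQ, slack variables can reduce the distance to infeasibility by an arbitrarily large factor (Section 5).

### 1.2. Structure

Section 2 defines certificates and conversions. Section 3 treats slack variables, and Section 4 treats arbitrary conversions. Section 5 draws consequences for approximate active index sets and upper bounds. Section 6 discusses the limits of the results.

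We write $\|\cdot\|$ for the maximum norm and the associated supremum norm, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. We put $d:=q-1$, so that $S^d$ is the unit sphere in $\mathbb R^q$, and $Q^r:=[-1,1]^r$. Subboxes have nonempty interior, and a *domain* is a finite union of subboxes. All maps are continuous. Where $h\neq0$, we write $\hat h:=h/|h|$.

## 2. Feasibility Verification from Function Values

The following definition also applies to systems without inequalities.

**Definition 1** (Feasibility Radius). The *radius* of the system $g\le0$, $h=0$ on a domain $D$ is

$$
\rho(g,h;D):=\inf\big\{\|(\tilde g,\tilde h)-(g,h)\| \;:\; \tilde g\le0,\ \tilde h=0\text{ has no solution in }D\big\}.
$$

The system is *robustly feasible* on $D$ if its radius is positive. If no domain is mentioned, we mean $D=B$.

The radius is 1-Lipschitz in the data and does not decrease when $D$ is enlarged.

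A *value certificate* is a finite list of true statements of the form "$\ell<\varphi(x)<u$ for all $x\in C$", where $\varphi$ is a constraint function and $C\subseteq D$ is compact. We require that every continuous system satisfying the list is feasible in $D$. The sign conditions of Miranda's theorem, when established strictly, are an example. The next observation is known in substance (Franek et al. 2016).

**Lemma 1.** *A value certificate exists if and only if the system is robustly feasible.*

**Proof.** Finitely many strict bounds on compact sets persist under small perturbations, so a certificate implies $\rho>0$. Conversely, cover $D$ by boxes on which all constraint functions have strict enclosures of width less than $\rho$. Every system obeying these enclosures is at distance less than $\rho$ from $(g,h)$ and is therefore feasible. □

The same argument shows that a certificate whose bounds all hold with margin $\mu$ requires $\rho\ge\mu$. The radius thus measures the accuracy that verification demands.

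**Definition 2** (Conversion). Let $X\subseteq B$ be a subbox, and let $I'\subseteq I$ be such that $g_i<0$ on $X$ for all $i\notin I'$. Let $Y\subset\mathbb R^s$ be a box, where $s=0$ is allowed. A *template* is a map

$$
\Phi:X\times[-1,\infty)^{I'}\times Y\times\mathbb R^q\to\mathbb R^N
$$

with the property

$$
\Phi(x,a,y,b)=0\quad\Longrightarrow\quad a\le0\ \text{ and }\ b=0. \tag{1}
$$

The system $\Gamma(x,y):=\Phi(x,g_{I'}(x),y,h(x))=0$ on $X\times Y$ is called a *conversion on $X$* that retains $I'$.

Condition (1) says that the formula never yields a false positive, whichever constraint values are inserted. We do not require the converse implication. The box, the numbers $s$ and $N$, and the template may all be chosen with full knowledge of the problem.

Both approaches of Füllner et al. (2024) are conversions.

- **Approximate active index sets.** Let $\ell_{g_i}(X)$ and $u_{g_i}(X)$ be lower and upper bounds for $g_i$ on $X$. Unless some lower bound is positive, in which case $X$ is discarded, one retains $\bar I_0(X):=\{i:\ell_{g_i}(X)\le0\le u_{g_i}(X)\}$ and takes $\Phi=(a,b)$.

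- **Slack variables.** Partition $I$ into $r$ nonempty groups, and let $G_l$ be the maximum of the $g_i$ in group $l$. With $Y_r:=[-2,2]^r$, put

$$
\Gamma_r(x,y):=\big(G_1(x)+y_1^2,\dots,G_r(x)+y_r^2,\ h(x)\big),\qquad y\in Y_r.
$$

The usual slack reformulation is $\Gamma_p$. The system $\Gamma_1$ has a single slack variable for $\max_i g_i$.

We repeatedly use *Borsuk's homotopy extension theorem* in the following form. If two maps from a closed subset of a compact metric space into $\mathbb R^N\setminus\{0\}$ are homotopic, and one has a zero-free extension to the whole space, then so does the other.

## 3. Slack Variables

We first express the radius of $\Gamma_r$ through an extension problem. We then compare this problem with the one for the original system.

### 3.1. A Formula for the Radius

For a domain $D$ and $\lambda>0$, let

$$
W_\lambda:=\{x\in D: g(x)\le-\lambda\mathbf 1\},\qquad A_\lambda:=\{x\in W_\lambda:\|h(x)\|\ge\lambda\}.
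$$

For $r\ge1$, let $\Lambda_r$ be the space of maps $\varphi:Q^r\to(\mathbb R^r\times\mathbb R^q)\setminus\{0\}$ with $\varphi(z)=(z,0)$ on $\partial Q^r$, equipped with the uniform topology. Define an embedding

$$
E:S^d\to\Lambda_r,\qquad E(\omega)(z):=\big(z,(1-\|z\|)\,\omega\big).
$$

For $r=0$, let $\Lambda_0:=\mathbb R^q\setminus\{0\}$ and let $E$ be the inclusion.

We call $\lambda$ *$r$-removable* if $E\circ\hat h:A_\lambda\to\Lambda_r$ extends to $W_\lambda$. This property passes to larger $\lambda$ by restriction. Let $\rho_r(D)$ be the infimum of the $r$-removable values.

**Proposition 1.** *We have $\rho(g,h;D)=\rho_0(D)$, also for systems without inequalities. For $1\le r\le p$, we have $\rho(\Gamma_r;D\times Y_r)=\rho_r(D)$.*

The first assertion is the criterion of Franek and Krčál (2015). We prove both, because the constructions are needed later.

**Proof.** *Lower bounds for the radii.* Let $(\tilde g,\tilde h)$ be infeasible and at distance less than $\lambda$ from $(g,h)$. On $W_\lambda$ we have $\tilde g\le0$, hence $\tilde h\ne0$. On $A_\lambda$, straight lines give zero-free homotopies from $\tilde h$ to $h$ and from $h$ to $\hat h$. By Borsuk's theorem, $\lambda$ is 0-removable.

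Next, let $\tilde\Gamma$ be zero-free with $\|\tilde\Gamma-\Gamma_r\|<\lambda$. We may assume $W_\lambda\ne\emptyset$, so that $\lambda\le1$. For $(x,z)\in W_\lambda\times Q^r$, substitute

$$
y_l=\sqrt{\lambda z_l-G_l(x)}\in[0,2].
$$

Then $\Gamma_r$ becomes $(\lambda z,h(x))$. This map has norm at least $\lambda$ on

$$
T:=(W_\lambda\times\partial Q^r)\cup(A_\lambda\times Q^r).
$$

On $T$, straight lines therefore give zero-free homotopies from $\tilde\Gamma$ to $(\lambda z,h(x))$, and from there to $(z,(1-\|z\|)\hat h(x))$. The last map is read as $(z,0)$ for $z\in\partial Q^r$. By Borsuk's theorem, it has a zero-free extension to $W_\lambda\times Q^r$. This means that $\lambda$ is $r$-removable.

*Upper bounds for the radii.* Let $\lambda$ be $r$-removable, and write the extension as a zero-free map $F(x,z)$ on $W_\lambda\times Q^r$. Put

$$
h_\lambda:=\max\{1-\lambda/\|h\|,\,0\}\,h,
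$$

with $h_\lambda=0$ where $h=0$. Then $\|h_\lambda-h\|\le\lambda$. For every $\delta>0$,

$$
\delta F(x,z)+(0,h_\lambda(x))\ne0\qquad\text{on }W_\lambda\times Q^r. \tag{2}
$$

Indeed, $h_\lambda$ vanishes on $W_\lambda\setminus A_\lambda$. For $x\in A_\lambda$, a zero would require $z=0$, and then the second component is a positive multiple of $\hat h(x)$.

If $r=0$, extend $F$ to $D$ by Tietze's theorem, allowing zeros outside $W_\lambda$. By (2), the system $(g+\lambda\mathbf 1,\ h_\lambda+\delta F)$ is infeasible. Its distance from $(g,h)$ is at most $\lambda+O(\delta)$.

If $r\ge1$, put $z_l:=(G_l(x)+y_l^2+\lambda+\delta)/\delta$ and define

$$
\tilde\Gamma(x,y):=\begin{cases}\delta F(x,z)+(0,h_\lambda(x)),& z\in Q^r,\\ (\delta z,h_\lambda(x)),& z\notin Q^r.\end{cases}
$$

This is well defined because $z\in Q^r$ implies $x\in W_\lambda$. It is continuous because $F(x,z)=(z,0)$ on $\partial Q^r$, and it is zero-free by (2). Since $F$ is bounded, $\|\tilde\Gamma-\Gamma_r\|\le\lambda+O(\delta)$.

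Letting $\delta\to0$ in both cases completes the proof. □

In particular, the radius of $\Gamma_r$ does not depend on how the inequalities are grouped. Moreover, $\rho_r\le\rho_0$, because an extension into $S^d$ can be composed with $E$.

### 3.2. Suspension and Two Families of Systems

For $r\ge1$, the space $\Lambda_r$ is a fiber of the fibration that restricts zero-free maps from $Q^r$ to $\partial Q^r$. The boundary map $z\mapsto(z,0)$ is null-homotopic because $q\ge1$. Hence $\Lambda_r$ is homotopy equivalent to the fiber over a constant map, that is, to the loop space $\Omega^rS^{d+r}$.

A map $S^k\to\Lambda_r$ is a map on $S^k\times Q^r$ that does not depend on its first argument over $\partial Q^r$. It is thus a map on the join $\partial Q^r*S^k\cong S^{k+r}$. Under this correspondence, $E\circ\alpha$ is the join of the identity with $\alpha$. Consequently,

$$
E_*:\pi_k(S^d)\to\pi_k(\Lambda_r)\cong\pi_{k+r}(S^{d+r})\quad\text{is the $r$-fold suspension }\Sigma^r\text{, up to sign.} \tag{3}
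$$

Besides elementary obstruction theory (Whitehead 1978, Hatcher 2002), we use the following results.

**(F1)** The suspension $\Sigma:\pi_k(S^m)\to\pi_{k+1}(S^{m+1})$ is bijective for $k\le2m-2$. For $k=2m-1$, it is surjective, and its kernel is generated by the Whitehead square $[\iota_m,\iota_m]$. This element has infinite order for even $m$ (Whitehead 1978).

**(F2)** For odd $m$ and $k>m$, the group $\pi_k(S^m)$ is finite (Serre 1951).

**(F3)** For $m\ge1$, a map $S^m\times S^m\to S^m$ of degree $\pm1$ on each factor exists only if $m\in\{1,3,7\}$ (Adams 1960).

**(F4)** Each of $\pi_7(S^3)$ and $\pi_{15}(S^7)$ contains a nonzero element whose double suspension vanishes. In the notation of Toda (1962, chapters V and VII), these are $\nu'\circ\eta_6$ and $\sigma'\circ\eta_{14}$. The vanishing follows from $\Sigma^2\nu'=2\nu_5$, $\Sigma^2\sigma'=2\sigma_9$, and $2\eta_k=0$ for $k\ge3$.

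Our first family is a polynomial form of the classical description of the Whitehead square through the tangent bundle of the sphere. We prove the two properties that we need directly.

**Lemma 2.** *Let $d\ge2$, and define $c:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d+1}$ by*

$$
c(\xi,\zeta):=\big(|\xi|^2-|\zeta|^2,\ \ |\xi|^2\zeta-2\langle\xi,\zeta\rangle\xi\big). \tag{4}
$$

*The origin is the only zero of $c$. The resulting class $[c]\in\pi_{2d-1}(S^d)$ satisfies $\Sigma[c]=0$, and $[c]\ne0$ if $d\notin\{3,7\}$.*

**Proof.** Let $R_\xi$ be the reflection in the hyperplane orthogonal to $\xi\neq0$. The second component of $c$ equals $|\xi|^2R_\xi\zeta$ and has norm $|\xi|^2|\zeta|$. Hence the origin is the only zero.

*The suspension vanishes.* Up to the order of coordinates, it is represented by $(z,c(\xi,\zeta))$ with $z\in\mathbb R$. For $\tau\in[0,1]$, the map

$$
\big(|\xi|^2-|\zeta|^2-\tau z^2,\ \ (1-\tau+\tau|\xi|^2)z,\ \ |\xi|^2R_\xi\zeta\big)
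$$

vanishes only at the origin. With $w=(z,\zeta)$, its value at $\tau=1$ is $(|\xi|^2-|w|^2,\ |\xi|^2R_{(0,\xi)}w)$.

Now replace the normal vector of the reflection by $(\sin\tau,\cos\tau\cdot\xi/|\xi|)$ for $0\le\tau\le\pi/2$. The factor $|\xi|^2$ ensures continuity at $\xi=0$, and no new zeros arise. The final map depends only on $(|\xi|,w)$. Away from the origin, it thus factors through a closed half-space with one boundary point removed. That set is contractible.

*The class is nonzero.* Suppose $[c]=0$, and let $\mathbb D$ be the unit ball of $\mathbb R^d$. Then the restriction of $c$ to $\partial(\mathbb D\times\mathbb D)$ has a zero-free extension to $\mathbb D\times\mathbb D$. Compose this extension with the map into $\mathbb R^d\cup\{\infty\}$ that sends $(t,w)\ne0$ to $w/t$ for $t>0$ and to $\infty$ otherwise. Identify $\mathbb D/\partial\mathbb D$ with $\mathbb R^d\cup\{\infty\}$ by $\zeta\mapsto\zeta/(1-|\zeta|^2)$. We obtain a map

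$$
\mu_-:\mathbb D\times(\mathbb R^d\cup\{\infty\})\to\mathbb R^d\cup\{\infty\}
$$

with $\mu_-(\xi,\infty)=\infty$ for all $\xi$, and $\mu_-(\xi,w)=R_\xi w$ for $|\xi|=1$.

The transition between the two stereographic charts of $S^d$ has derivative $R_\xi$ on the unit sphere. The tangent bundle of $S^d$, compactified in each fiber, therefore consists of two copies of $\mathbb D\times(\mathbb R^d\cup\{\infty\})$ glued by $(\xi,w)\mapsto(\xi,R_\xi w)$. The map $\mu_-$ on the first copy and the projection to the fiber on the second combine to a map $\mu$ on this bundle.

The bundle is also the unit sphere bundle of $TS^d\oplus\mathbb R$. It thus equals $S^d\times S^d$, with the section at infinity as the diagonal. Now $\mu$ has degree $\pm1$ on one factor and degree zero on the diagonal. It therefore has degree $\mp1$ on the other factor, and (F3) gives $d\in\{3,7\}$. □

The second family realizes an arbitrary homotopy class in a way that cannot be detected on boxes where all inequalities hold strictly.

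**Lemma 3.** *Let $d\ge1$ and $2\le m\le n$, and let $\alpha:S^{m-1}\to S^d$ be smooth. Let $x'$ denote the first $m$ coordinates of $x\in B:=[-2,2]^n$. Put $\psi(t):=e^{-1/t}$ for $t>0$ and $\psi(t):=0$ otherwise. Consider the $C^\infty$ system*

$$
g_i(x):=\tfrac23|x'|^2-1\quad(i\in I),\qquad h(x):=\psi(|x'|^2-1)\,\alpha(x'/|x'|), \tag{5}
$$

*where $h(x)=0$ for $|x'|\le1$.*

(a) *For every $r\ge0$, we have $\rho_r(B)>0$ if and only if $\Sigma^r[\alpha]\ne0$.*

(b) *On every subbox $X$ on which $g<0$, we have $\rho(h;X)=0$.*

**Proof.** (a) Consider the $m$-dimensional ball $|x'|^2\le5/4$, with the other coordinates zero. For small $\lambda$, it lies in $W_\lambda$ and its boundary lies in $A_\lambda$. If such a $\lambda$ is $r$-removable, then $E\circ\alpha$ is null-homotopic.

Conversely, a null-homotopy extends $E(\alpha(x'/|x'|))$ from $|x'|\ge1$ to all $x'$. Since $|x'|>1$ on $A_\lambda$, every $\lambda$ is then $r$-removable. The assertion follows from (3).

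(b) The projection of $X$ to the first $m$ coordinates lies in the ball $|x'|^2<3/2$, so it does not contain $[-1,1]^m$. Being a box, it must miss one of the $2m$ rays $\{\pm te_k:t>1\}$. On $\{x\in X:h(x)\ne0\}$, the map $x'/|x'|$ thus omits a point of $S^{m-1}$, so $\hat h$ is null-homotopic there. Borsuk's theorem and Proposition 1 give $\rho(h;X)=0$. □

### 3.3. When Slack Variables Are Lossless

We can now prove the main result of this section.

**Theorem 1.** *Let $1\le r\le p$, and suppose that one of the following holds:*

(i) $q\le2$;

(ii) $q\in\{4,8\}$ *and* $r=1$;

(iii) $n\le2q-3$;

(iv) $q\in\{4,8\}$ *and* $n\le2q-1$.

*Then $\rho(\Gamma_r;D\times Y_r)=\rho(g,h;D)$ for every system and every domain $D$. In all other cases, there is a robustly feasible $C^\infty$ system for which $\Gamma_r$ is not robustly feasible.*

**Proof.** We begin with the counterexamples. If (i)–(iv) all fail, there are two possibilities.

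- We have $q\notin\{1,2,4,8\}$ and $n\ge2q-2$. Take $m=2q-2$ and $[\alpha]=[c]$ from Lemma 2.
- We have $q\in\{4,8\}$, $r\ge2$, and $n\ge2q$. Take $m=2q$ and $[\alpha]$ from (F4).

In both cases, $[\alpha]\ne0$ and $\Sigma^r[\alpha]=0$. Lemma 3(a) and Proposition 1 give the required system.

For the positive part, we must show $\rho_0\le\rho_r$. Let $\lambda'$ be $r$-removable and let $\lambda>\lambda'$. Subdivide $D$ by a rectangular grid on whose cells $g$ and $h$ vary by less than $\lambda-\lambda'$. Let $W$ and $A$ be the unions of the closed $n$-cells that meet $W_\lambda$ and $A_\lambda$, respectively. Then

$$
(W_\lambda,A_\lambda)\subseteq(W,A)\subseteq(W_{\lambda'},A_{\lambda'}).
$$

Thus $E\circ\hat h|_A$ has an extension $F:W\to\Lambda_r$. It suffices to extend $\hat h|_A$ to a map $W\to S^d$. We identify $S^d$ with its image under $E$ and write $W^k$ for the union of $A$ and the $k$-skeleton of $W$.

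*Case (i).* Let $q=1$. The maps $E(1)$ and $E(-1)$, glued along $\partial Q^r$, form a map of degree $\pm1$. They therefore lie in different path components of $\Lambda_r$. Hence $\hat h$ takes at most one value on the part of $A$ in each component of $W$, and it extends.

Let $q=2$. Then $\Lambda_r$ is path connected and $E_*$ is bijective on $\pi_1$. By surjectivity, $F$ can be deformed relative to $A$ so that it maps $W^1$ into $S^1$. By injectivity, this map into $S^1$ extends over the 2-cells. It extends over all higher cells because $\pi_k(S^1)=0$ for $k\ge2$.

*Case (ii).* Here $d\in\{3,7\}$. We use the classical fact that $S^d$ is a homotopy retract of $\Omega S^{d+1}$ (James 1955). Specifically, the Hopf fibration $S^d\to S^{2d+1}\to S^{d+1}$ yields a map $\beta:\Lambda_1\simeq\Omega S^{d+1}\to S^d$ that is bijective on $\pi_d$. So $\beta\circ E$ has degree $\pm1$. After composing $\beta$ with a reflection if necessary, $\beta\circ E$ is homotopic to the identity. Then $\beta\circ F$ extends a map homotopic to $\hat h|_A$, and Borsuk's theorem applies. This argument also shows that a single suspension is injective on all homotopy groups of $S^3$ and $S^7$.

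*Cases (iii) and (iv).* By (i), we may assume $d\ge2$. We may also assume $n>d$, because otherwise every map $A\to S^d$ extends. We claim that

$$
E_*\text{ is bijective on }\pi_k\text{ for }k\le n-2\text{ and injective on }\pi_{n-1}. \tag{6}
$$

In case (iii), we have $n-1\le2d-2$, so (6) follows from (F1).

In case (iv), we have $n-1\le2d$. Bijectivity for $k\le2d-1$ follows from (F1) and the injectivity just noted. The group $\pi_{2d}(S^d)$ is finite by (F2), and its first suspension is injective. By (F1), the kernel of the second suspension is infinite cyclic, so it meets this finite image trivially. All later suspensions are bijective. This proves (6).

By (6), we can deform $F$ relative to $A$ so that it maps $W^{n-2}$ into $S^d$. The boundary of each $(n-1)$-cell is then mapped null-homotopically into $\Lambda_r$, and hence into $S^d$. We obtain a map $F':W^{n-1}\to S^d$ that agrees with $F$ on $W^{n-2}$. Let

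$$
o\in H^n\big(W,A;\pi_{n-1}(S^d)\big)
$$

be its obstruction class. Since $E\circ F'$ and $F$ agree on $W^{n-2}$, their obstruction cocycles are cohomologous. As $F$ is defined on all of $W$, we get $E_*o=0$.

We now use that $W$ lies in $\mathbb R^n$. Orient all $n$-cells by $\mathbb R^n$. The coboundary of an $(n-1)$-cell not in $A$ is either $\pm(C-C')$ for two adjacent $n$-cells, or $\pm C$ for a single $n$-cell. Relations of the first kind divide the $n$-cells outside $A$ into classes. For any abelian group $\pi$, the group $H^n(W,A;\pi)$ is therefore a direct sum of copies of $\pi$, one for each class that has no relation of the second kind.

This description is natural in $\pi$. An injective map of coefficient groups thus induces an injective map on $H^n$, and (6) gives $o=0$. By obstruction theory, $F'|_{W^{n-2}}$ extends to a map $W\to S^d$. □

**Remark 1.** For every $r\ge1$, there is a system that tolerates $r$ slack variables but not $r+1$. The sphere $S^k$ with $k=16^r-1$ carries $r$ independent vector fields by the Radon–Hurwitz construction. Its Whitehead square is therefore of the form $\Sigma^r[\alpha]$ (see James 1957). This square is nonzero by (F3), and its suspension vanishes by (F1). Now apply Lemma 3(a) with $p\ge r+1$.

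## 4. Arbitrary Conversions

Theorem 1 leaves open whether a more elaborate formula can avoid the loss. We show that no template that retains an inequality improves on a single slack variable, even for one particular system.

### 4.1. An Optimal Conversion

**Theorem 2.** *Let $\Gamma$ be a conversion on $X$ that retains $I'\ne\emptyset$. If $\Gamma$ is robustly feasible, then so is the system*

$$
\max_{i\in I'}g_i(x)+y^2=0,\qquad h(x)=0,\qquad (x,y)\in X\times[-2,2].
$$

**Proof.** We may assume $I'=I$. Put $G:=\max_i g_i$. By Proposition 1, it suffices to show that $\rho_1(X)=0$ implies $\rho(\Gamma;X\times Y)=0$. Fix $\varepsilon>0$ and let

$$
K:=\{(x,y)\in X\times Y:\|\Gamma(x,y)\|\ge\varepsilon\}.
$$

We deform $\Gamma|_K$, without zeros, into the restriction of a map that is zero-free on $X\times Y$. Borsuk's theorem and Proposition 1, applied to the equations $\Gamma=0$, then give $\rho(\Gamma;X\times Y)\le\varepsilon$.

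*Step 1: Choice of the level.* Put $\theta(x,y):=(x,g(x)+2\lambda\mathbf 1,y)$. By uniform continuity on compact sets, we can choose $\lambda>0$ so small that

$$
\|\Phi(\theta(x,y),b)-\Gamma(x,y)\|<\varepsilon\qquad\text{whenever }\|b-h(x)\|\le\lambda. \tag{7}
$$

In particular,

$$
(x,y)\in K\ \text{ and }\ \|h(x)\|\le\lambda\quad\Longrightarrow\quad\Phi(\theta(x,y),0)\ne0. \tag{8}
$$

*Step 2: Extension of the template to a sphere.* The set $\Theta:=X\times[-1,\infty)^I\times Y$ is convex. Fix $\theta_0=(x_0,\mathbf 1,y_0)\in\Theta$. Because an inequality is retained, (1) gives $\Phi(\theta_0,0)\ne0$.

For $\theta\in\Theta$ and nonzero $w\in\mathbb R\times\mathbb R^q$, write $(t,b)=w/|w|$ and define

$$
\Psi(\theta,w):=\Phi\big(\theta+\max\{-t,0\}(\theta_0-\theta),\ b\big).
$$

A zero of $\Psi$ requires $b=0$, hence $t=\pm1$. The choice of $\theta_0$ excludes $t=-1$. Therefore

$$
\Psi(\theta,w)=0\quad\Longrightarrow\quad w\in(0,\infty)\times\{0\}\ \text{ and }\ \Phi(\theta,0)=0. \tag{9}
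$$

*Step 3: The homotopy.* Since $\rho_1(X)=0$, the value $\lambda$ is 1-removable. Let $F$ and $h_\lambda$ be as in the proof of Proposition 1. Let $\kappa(x)$ be the projection of $3+2G(x)/\lambda$ onto $[-1,1]$. Thus $\kappa=1$ where $G\ge-\lambda$, and $\kappa=-1$ where $G\le-2\lambda$. For $\tau\in[0,1]$, put

$$
w_\tau(x):=\begin{cases}F\big(x,\,1-\tau+\tau\kappa(x)\big)+(0,h_\lambda(x)),& G(x)\le-\lambda,\\ (1,h_\lambda(x)),& G(x)\ge-\lambda.\end{cases}
$$

The two formulas agree on the overlap, and $w_\tau$ is zero-free by (2). Define

$$
\Gamma^\tau(x,y):=\Psi\big(\theta(x,y),w_\tau(x)\big).
$$

If $\|h(x)\|>\lambda$, the second component of $w_\tau(x)$ is a positive multiple of $h(x)$, so $\Gamma^\tau(x,y)\neq0$ by (9). At the other points of $K$, the same follows from (8) and (9). Hence every $\Gamma^\tau$ is zero-free on $K$.

*Step 4: The two ends.* We have $\Gamma^0=\Phi\big(\theta,\,h_\lambda/\sqrt{1+|h_\lambda|^2}\big)$. Interpolate the last argument linearly to $h$. Where $\|h\|>\lambda$, this argument stays nonzero, so (1) excludes zeros. At the other points of $K$, zeros are excluded by (1) and (8). By (7), a straight line then joins $\Phi(\theta,h)$ to $\Gamma$ without zeros on $K$.

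Finally, suppose $\Gamma^1(x,y)=0$ at some point of $X\times Y$. By (9) and (1), we have $G(x)\le-2\lambda$. Then $\kappa(x)=-1$ and $w_1(x)=(-1,h_\lambda(x))$, which contradicts (9). So $\Gamma^1$ is zero-free on $X\times Y$. □

For a subbox $X$, let $I_X:=\{i\in I:\max_Xg_i\ge0\}$. Define the conversion

$$
\Gamma_X:=\begin{cases}h(x),& I_X=\emptyset,\\ \big(\max_{i\in I_X}g_i(x)+y^2,\ h(x)\big),\quad y\in[-2,2],& I_X\ne\emptyset.\end{cases}
$$

**Corollary 1.** *If any conversion on $X$ is robustly feasible, then so is $\Gamma_X$.*

**Proof.** Let $I_X=\emptyset$, and suppose that $h$ has arbitrarily close zero-free approximations on $X$. By (1), inserting them into any template gives arbitrarily close zero-free approximations of the corresponding conversion.

If $I_X\ne\emptyset$, every conversion retains some $I'\supseteq I_X$, and Theorem 2 applies. Passing from $I'$ to $I_X$ enlarges the pairs $(W_\lambda,A_\lambda)$, so it cannot decrease $\rho_1(X)$. □

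**Remark 2.** The nonsmooth maximum can be avoided. With $\psi$ from Lemma 3, the function

$$
\gamma(a):=\sum_i\psi(a_i)-\prod_i\psi(-a_i)
$$

is smooth, is bounded below by $-1$, and has the same sign as $\max_ia_i$. The sets $W_\lambda$ formed with $\gamma\circ g$ and with $\max_i g_i$ exhaust the same relatively open set, and each set of one family lies in a set of the other. Replacing the maximum by $\gamma$ may thus change $\rho_1$, but not whether it is positive.

### 4.2. Existence of Lossless Conversions

Combining the preceding results gives our main theorem.

**Theorem 3.** *For $n,p,q\ge1$, the following statements are equivalent.*

(a) *We have $q\in\{1,2,4,8\}$ or $n\le2q-3$.*

(b) *For every system of size $(n,p,q)$, the conversion $\Gamma_1$ has the same radius as the system.*

(c) *Every robustly feasible $C^\infty$ system of size $(n,p,q)$ has a robustly feasible conversion on some subbox.*

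**Proof.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Take system (5) with $m=2q-2$ and $[\alpha]=[c]$. By Lemmas 2 and 3(a), it is robustly feasible and satisfies $\rho_1(B)=0$.

Let $X$ be any subbox. All $g_i$ coincide, so $I_X$ is either empty or equal to $I$. In the first case, $\Gamma_X$ has radius zero by Lemma 3(b). In the second, its radius is $\rho_1(X)\le\rho_1(B)=0$. By Corollary 1, no conversion on $X$ is robustly feasible. Hence (c) fails. □

## 5. Consequences for Active Index Sets and Upper Bounds

### 5.1. Comparison of the Two Approaches

By Theorem 2, approximate active index sets can improve on a single slack variable only on boxes where all inequalities are omitted. For finite feasible sets, such boxes suffice. We assume here that the bounds $\ell_{g_i}$ and $u_{g_i}$ converge to $g_i(x)$ along nested boxes shrinking to $x$.

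**Proposition 2.** *If a robustly feasible system has finitely many feasible points, then there is a subbox $X$ with $u_{g_i}(X)<0$ for all $i$ and $\rho(h;X)>0$. In particular, the conversion by approximate active index sets is robustly feasible on $X$.*

**Proof.** Let $x^1,\dots,x^k$ be the feasible points at which all inequalities are strict. Choose disjoint subboxes $X^l$ that are neighborhoods of these points relative to $B$ and satisfy $u_{g_i}(X^l)<0$ for all $i$. Then $x^l$ is the only zero of $h$ in $X^l$.

Suppose $\rho(h;X^l)=0$ for all $l$. Choose cutoff functions $\chi_l$ with values in $[0,1]$ that equal one near $x^l$ and have support in the relative interior of $X^l$. For sufficiently close zero-free approximations $h^l$ of $h$ on $X^l$, the map

$$
\tilde h:=h+\sum_l\chi_l\,(h^l-h)
$$

has no zero in any $X^l$. All its zeros are therefore zeros of $h$ with $\max_ig_i\ge0$. Thus $(g+\delta\mathbf 1,\tilde h)$ is infeasible for every $\delta>0$, contradicting robust feasibility. □

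**Example 1** (Active Index Sets Succeed and Slack Variables Fail). Let $q\notin\{1,2,4,8\}$, $n=2q-2$, and $h=c$ from (4). For $q=3$, the equations are

$$
\begin{aligned}
x_1^2+x_2^2-x_3^2-x_4^2&=0,\\
(x_2^2-x_1^2)x_3-2x_1x_2x_4&=0,\\
(x_1^2-x_2^2)x_4-2x_1x_2x_3&=0.
\end{aligned}
$$

Let $0\in\operatorname{int}B$, and take any inequalities with $g(0)<0$. They might be variable bounds written as inequalities, as in section 3.3 of Füllner et al. (2024). The origin is the only feasible point.

For small $\lambda$, a fixed small ball around the origin lies in $W_\lambda$ and its boundary lies in $A_\lambda$. Since $[c]\ne0$, the system is robustly feasible on every box with the origin in its interior. Proposition 2 therefore applies.

On the other hand, every $A_\lambda$ misses some ball around the origin. For $r\ge1$, we can extend $E\circ\hat h$ over that ball because $\Sigma^r[c]=0$. Hence $\rho_r(B)=0$. This holds for every nonempty subset of the inequalities. By Theorem 2, no conversion that retains an inequality is robustly feasible.

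The loss persists quantitatively under LICQ. Replace $h$ by $c-(\varepsilon,0)$ with small $\varepsilon>0$. The feasible set becomes $\{|\xi|^2=\varepsilon,\ \zeta=0\}$, and no inequality is active on it. There the Jacobian is block diagonal with blocks $2\xi^\top$ and $\varepsilon R_\xi$, so LICQ holds at every feasible point. By the Lipschitz property of the radius, the perturbed system has radius at least $\rho(g,c;B)-\varepsilon$. Each of its slack reformulations has radius at most $\varepsilon$.

**Example 2** (Slack Variables Succeed and Active Index Sets Fail). Take system (5) with $n=m=q=2$ and $\alpha$ the identity of $S^1$. By Lemma 3(a), the system and all its slack reformulations are robustly feasible.

Now consider a box that is not discarded. If $\bar I_0(X)=\emptyset$, the conversion has radius zero by Lemma 3(b). Otherwise, it consists of at least three smooth equations in two variables. Sard's theorem then gives arbitrarily small constant perturbations without zeros.

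### 5.2. Certified Upper Bounds

By Lemma 1, the best upper bound for $v^*$ obtainable by certifying feasibility on a domain and bounding $f$ there is

$$
\bar v:=\inf\Big\{\max_Df\;:\;D\subseteq B\text{ a domain},\ \rho(g,h;D)>0\Big\},
$$

with $\inf\emptyset=+\infty$. For a conversion $\Gamma$ on $B$, define $\bar v(\Gamma)$ in the same way using $\rho(\Gamma;D\times Y)$. Other domains in $B\times Y$ give no better bound, because each lies in the product of its projection with $Y$.

**Corollary 2.** *In cases* (i)–(iv) *of Theorem 1, we have $\bar v(\Gamma_r)=\bar v$ for every problem $P(B)$. For the constraints $h=c$ of Example 1 and any objective function, we have $\bar v=v^*$, whereas $\bar v(\Gamma)=+\infty$ for every conversion on $B$ that retains an inequality.*

**Proof.** The first assertion follows because Theorem 1 holds on every domain. In Example 1, boxes shrinking around the origin give $\bar v=f(0)=v^*$. The conversions in question have radius zero on $B\times Y$, and hence on all smaller domains. □

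An SBB method that is applied to such a conversion and relies on value certificates therefore never obtains a finite upper bound, whatever its branching rule.

## 6. Conclusion

We have determined when inequalities can be converted to equations without losing robust feasibility. Within the class of Definition 2, this is possible for all systems exactly when $q\in\{1,2,4,8\}$ or $n\le2q-3$. The best conversion on a box combines the two known approaches: it omits inequalities where it can and uses one slack variable for the rest.

The results have several limits. They concern certificates built from function values of the converted system. They do not cover methods that use derivative enclosures as part of the certificate, eliminate slack variables symbolically, or reparametrize the set $\{g\le0\}$. They also concern the existence of certificates, and we give no algorithm for finding them.

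The certificates lost in Example 1 rest on a higher homotopy class, rather than on the degree behind Miranda's theorem. Franek et al. (2018) show how such obstructions can be computed for three equations in four variables. We do not claim that this loss explains the poor numerical performance of slack variables reported by Füllner et al. (2024).

Finally, the system that defeats all conversions in Theorem 3 is smooth but not analytic. The polynomial system of Example 1 defeats only those that retain an inequality. Whether polynomial data can defeat all conversions on all subboxes, in the same dimensions, remains open.
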